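\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Nor}{\mathcal N}
\newcommand{\Ord}{\mathcal O}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\bm}{\mathbf m}
\newcommand{\Gpr}{\Gamma_\mathrm{pr}}
\newcommand{\GE}{\Gamma_\mathrm{E}}
\newcommand{\uMAP}{\mathbf u_\mathrm{MAP}}
\newcommand{\GLap}{\Gamma_\mathrm{Lap}}
\newcommand{\Emom}{\mathcal E_\mathrm{mom}}
\newcommand{\ETV}{\mathcal E_\mathrm{TV}}
\newcommand{\dTV}{d_\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\renewcommand{\epsilon}{\varepsilon}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
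\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[Limits of sample-free UQ-VAEs]{Limits of sample-free uncertainty quantification\\ variational autoencoders:\\ a Poisson problem with a rough prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uncertainty Quantification Variational AutoEncoders (UQ-VAE) are trained to return the mean and covariance of a Bayesian posterior. Tonini et al.\ recently replaced the expected value in the training loss by finite differences and showed that the new loss leads to the Laplace approximation. In this work, we determine how close this output is to the true posterior on a $d$-dimensional variant of their Poisson benchmark. We take finitely many averaged observations, noise of small standard deviation $\epsilon$, and a truncated periodic prior with covariance $\epsilon^2(I-\gamma\Delta)^{-\xi}$, $\xi\ge d/2$, and bounded pointwise variance $\sigma^2$. The expected total variation error has exact order $\min\{1,\epsilon+\abs{d-2}\sigma^2/\epsilon\}$, uniformly in $\xi$ and in the number of parameters. Hence, when the prior becomes rough at fixed $\sigma$, the method is asymptotically exact if and only if $d=2$, the dimension in which it was tested. In all other dimensions it estimates the posterior mean worse than the prior mean does, by an unbounded factor. No Gaussian approximation improves on the order $\epsilon$. This order is attained in every dimension after an explicit rescaling of the decoder and, in probability, by the earlier loss with equal weights and exact expected value.
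\end{abstract}
\maketitle

\section{Introduction}
An inverse problem asks for the parameters of a model, given noisy measurements of its outputs. In the Bayesian formulation the answer is the posterior distribution \cite{stuart}, which is commonly summarized by its mean and covariance. When the model is a partial differential equation, computing them anew for each measurement is expensive.

Uncertainty Quantification Variational AutoEncoders (UQ-VAE) are neural networks that map the measurements directly to these two moments \cite{goh}. In Ref.~\cite{TD}, they were trained with a loss $L_\alpha$ that contains the expected data misfit under a Gaussian distribution. In Ref.~\cite{source}, Tonini, Bui-Thanh, Regazzoni, Dede' and Quarteroni replaced this expected value by finite differences of step $\theta$. They proved, under uniqueness and convergence assumptions, that the resulting sample-free loss $L_\theta$ yields the Maximum A Posteriori (MAP) estimate and the Laplace covariance as $\theta\to0$. They also observed good agreement with the true posterior moments on a two-dimensional Poisson problem, with larger discrepancies for the roughest prior. It is natural to ask how far their theorem can be upgraded to a statement on the true posterior, and what is lost by removing the expected value.

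The accuracy of the Laplace approximation has been studied for small noise and weak nonlinearity \cite{SSW,HK}, in terms of an effective dimension \cite{spok}, and in high dimension, where lower bounds and corrections of any order are available \cite{kats,KK}. For concentrating posteriors, Gaussian variational inference is known to estimate the mean better than the MAP estimate does \cite{KR}. These analyses control the posterior through Taylor expansions around the mode. In the regime considered here, a posterior sample differs from the mode by an amount of order one at a typical point of the domain, and its small scales change the effective diffusion coefficient.

The relevance of homogenization to parameter estimation was shown in Refs.~\cite{NP,NPS} for separated scales. For a lognormal coefficient with log-variance $\sigma^2$, the Landau--Lifshitz--Matheron formula \cite{math} predicts the effective coefficient $e^\kappa$, with
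\begin{equation}\label{eq:kappa}
\kappa=\Big(\frac12-\frac1d\Big)\sigma^2 .
\end{equation}
The value $\kappa=0$ in the plane expresses the duality of Keller and Dykhne \cite{keller,dykhne}, and Kozlov \cite{kozlov} studied the formula for many separated scales. Without scale separation, Chatzigeorgiou, Morfe, Otto and Wang \cite{CMOW} treated a log-correlated stream function, and Armstrong, Bou-Rabee and Kuusi \cite{ABK} recently treated diffusion in a log-correlated potential. These two works face the harder situation of unbounded variance. We claim no novelty for the constant \eqref{eq:kappa}. However, the effective coefficient does not determine the posterior, because the information in the data lies in the fluctuations around the homogenized solution. We need an expansion whose remainder is smaller than these fluctuations.

In this work, we consider the Poisson problem on $(0,1)^d$ with finitely many averaged observations and noise of small standard deviation $\epsilon$. The prior is periodic and truncated, with covariance $\epsilon^2(I-\gamma\Delta)^{-\xi}$, $\xi\ge d/2$. Its pointwise variance $\sigma^2$ is bounded but need not be small. We prove that, under the prior, the forward map is affine up to a remainder of order $\epsilon^2$, and that its slope is $e^{-\kappa}$ times its Jacobian at the prior mean (Theorem~\ref{thm:affine}). We deduce that the global minimizers of $L_\theta$, in the limit $\theta\to0$, have expected total variation error of exact order
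\[
\min\Big\{1,\ \epsilon+\abs{d-2}\frac{\sigma^2}{\epsilon}\Big\}
\]
(Theorem~\ref{thm:sharp}). For $d=2$, this upgrades the result of Ref.~\cite{source} to the true posterior, at a rate that no Gaussian approximation can beat (Theorem~\ref{thm:gauss}). For $d\ne2$ and $\epsilon\ll\sigma^2$, no upgrade is possible. The failure persists for finite $\theta$, for inexact training, and for every encoder whose estimated mean reconstructs the data (Theorem~\ref{thm:lower}). In contrast, the earlier loss with $\alpha=1/2$ and exact expected value has error of order $\epsilon$ in probability in every dimension (Theorem~\ref{thm:old}). To our knowledge, neither the expansion at this precision nor this dependence of the Laplace approximation on $d$ has appeared before.

Section~\ref{sec:bip} recalls the loss functions and defines the Poisson problem, Section~\ref{sec:results} contains the results and their proofs, and Section~\ref{sec:concl} discusses their scope.

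\section{Bayesian inverse problems}\label{sec:bip}
We consider the model
\[
Y=\F(U)+E,\qquad U\sim\Nor(\mathbf 0,\Gpr),\qquad E\sim\Nor(\mathbf 0,\GE),
\]
where $\F\in C^1(\R^D,\R^O)$ is the decoder, $U$ and $E$ are independent, and $\Gpr,\GE$ are diagonal and positive definite. We denote by $\pi_Y$ the posterior distribution and by $\bm$ and $\Sigma$ its mean and covariance. A bar indicates normalization by the prior:
\[
\bar\bmu=\Gpr^{-1/2}\bmu,\qquad \bar\Gamma=\Gpr^{-1/2}\Gamma\Gpr^{-1/2}=\bar C\bar C^T,
\]
where $\bar C$ is the Cholesky factor. With $\abs\cdot$ the Euclidean norm, we set
\[
\G(\bz)=\GE^{-1/2}\big(\F(\Gpr^{1/2}\bz)-\F(\mathbf 0)\big),\qquad
\mathbf z_0=\GE^{-1/2}\big(Y-\F(\mathbf 0)\big),
\]
and $\Psi(\bz)=\abs\bz^2+\abs{\mathbf z_0-\G(\bz)}^2$. A MAP estimate and its Laplace covariance are given by
\begin{equation}\label{eq:map}
\bar{\mathbf u}_\mathrm{MAP}\in\operatorname{argmin}\Psi,\qquad
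\bar\Gamma_\mathrm{Lap}=\big(I+J_\G(\bar{\mathbf u}_\mathrm{MAP})^TJ_\G(\bar{\mathbf u}_\mathrm{MAP})\big)^{-1},
\end{equation}
where $J_\G$ is the Jacobian. If the minimizer is not unique, any measurable choice is allowed. We measure the quality of an output $(\bmu,\Gamma)$ by
\[
\Emom(\bmu,\Gamma)=\abs{\bar\bmu-\bar\bm}+\norm{\bar\Gamma-\bar\Sigma}_\mathrm{F},\qquad
\ETV(\bmu,\Gamma)=\dTV\big(\Nor(\bmu,\Gamma),\pi_Y\big),
\]
where $\norm\cdot_\mathrm{F}$ is the Frobenius norm and $\dTV$ is the total variation distance.

\subsection{Loss functions}
The loss of Ref.~\cite{TD}, for the value $\alpha=1/2$ from which Ref.~\cite{source} starts, is given by
\begin{equation}\label{eq:Lalpha}
2L_{1/2}=\bar\bmu^T\bar\Gamma^{-1}\bar\bmu+\abs{\bar\bmu}^2+\tr(\bar\Gamma+\bar\Gamma^{-1})+\E_{\bz\sim\Nor(\bar\bmu,\bar\Gamma)}\abs{\mathbf z_0-\G(\bz)}^2 .
\end{equation}
Its output is computed from a minimizer as
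\begin{equation}\label{eq:readout}
\bar\Gamma_\mathrm{post}=\bar\Gamma(I+\bar\bmu\bar\bmu^T)^{-1}\bar\Gamma,\qquad
\bar\bmu_\mathrm{post}=\bar\bmu+\bar\Gamma_\mathrm{post}\bar\Gamma^{-1}\bar\bmu .
\end{equation}
When $\F$ is affine, \eqref{eq:readout} gives the exact posterior moments at every stationary point \cite{TD}; see also \cite[Theorem~1]{source}. In the second formula we have written $\Gamma_\mathrm{post}$ for the matrix $\GLap$ used there, as the two coincide in the affine case.

The sample-free loss of Ref.~\cite{source} is
\begin{equation}\label{eq:Ltheta}
L_\theta=\Psi(\bar\bmu)+\theta^2\tr(\bar\Gamma+\bar\Gamma^{-1})+\sum_{k}\abs{\G(\bar\bmu+\theta\bar C_{:,k})-\G(\bar\bmu)}^2,\qquad\theta\neq0,
\end{equation}
with output $(\bar\bmu_\mathrm{post},\bar\Gamma_\mathrm{post})=(\bar\bmu,\bar\Gamma^2)$. The next lemma is the counterpart of \cite[Theorem~2]{source} for global minimizers, for which no uniqueness assumption is needed.

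\begin{lem}\label{lem:limit}
Fix the data. As $\theta\to0$, the outputs of the global minimizers of $L_\theta$ stay bounded, and each of their accumulation points has the form \eqref{eq:map}.
\end{lem}
\begin{proof}
Minimizers exist by coercivity. Write $L_\theta=\Psi(\bar\bmu)+\theta^2S_\theta(\bar\bmu,\bar C)$. Uniformly on compact sets,
\[
S_\theta\to S_0=\tr\bar\Gamma^{-1}+\tr\big((I+J_\G(\bar\bmu)^TJ_\G(\bar\bmu))\bar\Gamma\big).
\]
Testing with $(\bar{\mathbf u}_\mathrm{MAP},I)$ gives $\min L_\theta\le\min\Psi+M\theta^2$ for some $M$ and all $\abs\theta\le1$. Hence, at the minimizers, $\Psi(\bar\bmu)\to\min\Psi$ and $\tr(\bar\Gamma+\bar\Gamma^{-1})\le M$, so they lie in a compact set. Since $\bar C$ minimizes $S_\theta(\bar\bmu,\cdot)$, an accumulation point minimizes $S_0(\bar\bmu,\cdot)$. This forces $\bar\Gamma^{-2}=I+J_\G(\bar\bmu)^TJ_\G(\bar\bmu)$.
\end{proof}

\subsection{Poisson equation}\label{sec:setting}
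Let $d\ge1$ and $\Omega=(0,1)^d$. Integrals are over $\Omega$ unless stated otherwise. The decoder is
\begin{equation}\label{eq:poisson}
\F_i(u)=\int g_i\,y\quad(i=1,\dots,O),\qquad
-\dv(e^u\nabla y)=g_0,\quad y\in H^1_0(\Omega).
\end{equation}
We assume that $\mathbf f:=\F(0)\neq\mathbf 0$ and that $g_i=-\Delta w_i$ for $i=0,\dots,O$, where $w_i\in C^2(\overline\Omega)$ vanishes on $\partial\Omega$. By odd reflection, the latter holds for all $g_i\in C_c^\infty(\Omega)$ and for the product of sines used as a source in Ref.~\cite{source}.

Let $\{\psi_k\}_{k\in\mathbb Z^d}$ be the real Fourier basis. Thus $\psi_0=1$ and, for one $k$ in each pair $\pm k$, $\psi_k=\sqrt2\cos(2\pi k\cdot x)$ and $\psi_{-k}=\sqrt2\sin(2\pi k\cdot x)$. Given $\gamma>0$, the periodic operator $I-\gamma\Delta$ has eigenvalues $\lambda_k=1+4\pi^2\gamma\abs k^2$. We keep the $D$ modes with $\abs k\le N$, where $N\ge2$, and identify a function with its vector of coefficients. The prior and the noise are
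\[
U=\epsilon\,TZ,\qquad T\bz=\sum_{\abs k\le N}\lambda_k^{-\xi/2}\zeta_k\psi_k,\qquad Z\sim\Nor(\mathbf 0,I),\qquad\GE=\epsilon^2I .
\]
The field $U$ is stationary, with pointwise variance
\[
\sigma^2=\epsilon^2\sum_{\abs k\le N}\lambda_k^{-\xi}.
\]
We define $\kappa$ by \eqref{eq:kappa} and set $\beta=\abs\kappa/\epsilon$.

\emph{Standing assumptions.} We fix an arbitrary $\sigma_\mathrm{max}<\infty$ and assume
\begin{equation}\label{eq:standing}
\xi\ge d/2,\qquad\sigma\le\sigma_\mathrm{max},\qquad\epsilon\le\epsilon_0 .
\end{equation}
The small constant $\epsilon_0$, the positive constants $c,K$, and those implicit in $\lesssim$ and $\asymp$ depend only on $d$, $\gamma$, $\sigma_\mathrm{max}$ and $w_0,\dots,w_O$. They never depend on $\epsilon$, $\xi$ or $N$. We write $\norm X_p=(\E\abs X^p)^{1/p}$. Bounds on this norm hold for all $2\le p<\infty$, with constants that may also depend on $p$, and $X=\Ord(a)$ means $\norm X_p\lesssim a$ for all such $p$. Probabilities and expectations refer to the joint law of $(U,Y)$.

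\emph{Remark.} For $0\le\xi-d/2\le1$, summing over dyadic shells gives
\[
\sigma^2/\epsilon^2\asymp\min\{(\xi-d/2)^{-1},\log N\}.
\]
Thus $\epsilon\to0$ when $\sigma$ is fixed, $\xi\downarrow d/2$ and $N\to\infty$. We call this the \emph{rough limit}. By Theorem~\ref{thm:affine}, $\F(U)$ fluctuates on the scale $\epsilon$, so our choice of $\GE$ keeps the signal-to-noise ratio of order one.

We use the classical two-sided energy bounds \cite{PS}. Let $w=w_0\pm w_i$ and $g=-\Delta w$. For a coefficient $b$ bounded above and away from zero, let $X(b)=\int gy$, where $y\in H^1_0(\Omega)$ solves $-\dv(b\nabla y)=g$. If $v\in H^1_0(\Omega)$, $\mathbf q\in L^2(\Omega)^d$ and $-\dv\mathbf q=g$, then
\begin{equation}\label{eq:energy}
2\int gv-\int b\abs{\nabla v}^2\ \le\ X(b)\ \le\ \int b^{-1}\abs{\mathbf q}^2,
\end{equation}
and the two bounds differ by $\int b^{-1}\abs{\mathbf q-b\nabla v}^2$. By polarization, $4\F_i(u)$ is the difference of the values of $X(e^u)$ for the two signs in $w$.

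\section{Theoretical results}\label{sec:results}
We first compare the decoder at the points used by $L_\theta$ (Section~\ref{sec:near}) with the decoder at prior samples (Section~\ref{sec:prior}). We then derive the lower bounds (Section~\ref{sec:lower}) and the matching upper bounds (Section~\ref{sec:upper}). All statements refer to the problem of Section~\ref{sec:setting} under \eqref{eq:standing}.

\subsection{The decoder near the prior mean}\label{sec:near}
Let $B=J_\G(\mathbf 0)$ and let $\mathbf e_k$ be the coordinate vectors of $\R^D$.

\begin{lem}\label{lem:det}
The following bounds hold.
\begin{enumerate}
\item[(a)] $\norm B_\mathrm{F}\lesssim1$ and $B\mathbf e_0=-\mathbf f$.
\item[(b)] If $\epsilon\abs\bz\lesssim1$, then $\abs{\G(\bz)}\lesssim\norm{T\bz}_{L^2}\le\abs\bz$.
\item[(c)] If $\epsilon\abs\theta\lesssim1$, then $\sum_k\abs{\G(\theta\mathbf e_k)}^2\lesssim\theta^2$.
\item[(d)] For all $\bz$, $\abs{\G(\bz)-B\bz}+\norm{J_\G(\bz)-B}_\mathrm{F}\lesssim\epsilon\,e^{K\abs\bz}$.
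\end{enumerate}
\end{lem}
\begin{proof}
Let $u=\epsilon T\bz$. We have $\norm u_{L^2}\le\epsilon\abs\bz$ and, by the Cauchy--Schwarz inequality, $\norm u_{L^\infty}\le\sigma\abs\bz$. By duality,
\begin{equation}\label{eq:Tstar}
\abs{T^*h}\le\min\big\{\norm h_{L^2},\ (\sigma/\epsilon)\norm h_{L^1}\big\}.
\end{equation}
Let $y_i$ solve \eqref{eq:poisson} with source $g_i$. Differentiating the equation shows that the $i$-th row of $J_\G(\bz)$ is $-T^*(e^u\nabla y_0\cdot\nabla y_i)$. At $\bz=\mathbf 0$ this is $-T^*(\nabla w_0\cdot\nabla w_i)$, which proves (a).

Taking $v=w$ and $\mathbf q=\nabla w$ in \eqref{eq:energy}, we get
\begin{equation}\label{eq:crude}
\int(2-e^u)\abs{\nabla w}^2\le X(e^u)\le\int e^{-u}\abs{\nabla w}^2 .
\end{equation}
Hence $\abs{\F(u)-\mathbf f}\lesssim\norm u_{L^2}\norm{e^{\abs u}}_{L^2}$. For an integer $n\ge3$ and $r=2n/(n-2)$, the Hausdorff--Young and H\"older inequalities give
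\[
\norm{T\bz}_{L^n}\le\abs\bz\Big(\sum_{k}\lambda_k^{-dr/4}\Big)^{1/r}\lesssim\sqrt n\,\abs\bz ,
\]
because the sum is $\lesssim n$. Expanding the exponential, we find $\int e^{2\abs u}\lesssim1$ when $\epsilon\abs\bz\lesssim1$. This proves (b).

For $\bz=\theta\mathbf e_k$ as in (c), we have $\norm u_{L^\infty}\lesssim1$. Both sides of \eqref{eq:crude} are then within $K\norm u_{L^2}^2$ of $\int(1-u)\abs{\nabla w}^2$. Therefore $\abs{\G(\theta\mathbf e_k)}\lesssim\abs\theta(\abs{B\mathbf e_k}+\lambda_k^{-\xi})$, and (c) follows from (a) and $\sum_k\lambda_k^{-d}\lesssim1$.

Finally, the identity
\[
\int e^u\abs{\nabla(y_i-w_i)}^2=\int(1-e^u)\nabla w_i\cdot\nabla(y_i-w_i)
\]
and the bounds on $u$ give $\norm{e^u-1}_{L^2}+\norm{\nabla(y_i-w_i)}_{L^2}\lesssim\epsilon e^{K\abs\bz}$. Thus $e^u\nabla y_0\cdot\nabla y_i-\nabla w_0\cdot\nabla w_i$ is the sum of $e^u\nabla(y_0-w_0)\cdot\nabla(y_i-w_i)$, whose $L^1$ norm is $\lesssim\epsilon^2e^{K\abs\bz}$, and of three terms whose $L^2$ norms are $\lesssim\epsilon e^{K\abs\bz}$. Applying \eqref{eq:Tstar} to each term bounds $J_\G(\bz)-B$. Integration along the segment $[\mathbf 0,\bz]$ completes the proof of (d).
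\end{proof}

\subsection{The decoder under the prior}\label{sec:prior}
Lemma~\ref{lem:det}(d) says that $\F(\epsilon T\bz)\approx\mathbf f+\epsilon B\bz$ for bounded $\bz$. At a prior sample, for which $\abs Z\approx\sqrt D$, a different affine approximation holds.

\begin{thm}\label{thm:affine}
Under \eqref{eq:standing},
\[
\F(U)=e^{-\kappa}\big(\mathbf f+\epsilon BZ\big)+\Ord(\epsilon^2).
\]
\end{thm}

We construct an approximate gradient and an approximate flux one scale at a time and insert them into \eqref{eq:energy}. The use of such proxies and of their martingale structure comes from Ref.~\cite{CMOW}, and their relation to products of random matrices appears in Ref.~\cite{MOW}. Here we proceed from coarse to fine scales and use matrix exponentials, so that the constitutive law holds exactly.

\begin{proof}
\emph{Step 1: reduction.} Write $U=\epsilon Z_0+u$ and $u=\sum_{j=1}^nu_j$, where the block $u_j$ collects the modes with $2^{j-1}\le\abs k<2^j$. The blocks are independent stationary fields. Since $\lambda_k^{-\xi}\lesssim2^{-jd}$ in the $j$-th block, their pointwise variances satisfy
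\begin{equation}\label{eq:sj}
s_j^2\lesssim\epsilon^2,\qquad\sum_js_j^2=\sigma^2-\epsilon^2\lesssim1,\qquad\sum_js_j^4\lesssim\epsilon^2 .
\end{equation}
We shall find a number $\kappa'$ with $\abs{\kappa'-\kappa}\lesssim\epsilon^2$ such that $b=e^{u-\kappa'}$ satisfies
\begin{equation}\label{eq:goal}
X(b)=\int(1-u)\abs{\nabla w}^2+\Ord(\epsilon^2).
\end{equation}
This is sufficient. Indeed, $X(e^U)=e^{-\kappa'-\epsilon Z_0}X(b)$ and $\int u\abs{\nabla w}^2=\Ord(\epsilon)$, so that $X(e^U)=e^{-\kappa}\int(1-U)\abs{\nabla w}^2+\Ord(\epsilon^2)$. The theorem then follows by polarization.

\emph{Step 2: a single block.} Using the periodic Laplacian, define the vector field $\phi_j=\nabla\Delta^{-1}u_j$ and the symmetric matrix field $\Pi_j=\nabla\phi_j$, whose trace is $u_j$. Let $G_j=(\Pi_j,2^j\phi_j)$. Each entry of $G_j$ has the form
\begin{equation}\label{eq:entries}
\epsilon\sum_{k\text{ in block }j}\lambda_k^{-\xi/2}a_kZ_k\psi_{\pm k},\qquad\abs{a_k}\le1,
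\end{equation}
with the sign $+$ for $\Pi_j$ and $-$ for $\phi_j$. At each point $x$, therefore, $G_j=\Ord(s_j)$ and $\nabla\Pi_j=\Ord(2^js_j)$. The Fourier multiplier $kk^T/\abs k^2$ of $\Pi_j$ is even and that of $\phi_j$ is odd. Hence the Gaussian variables $\Pi_j(x)$ and $\phi_j(x)$ are uncorrelated, and so independent.

The law of $\Pi_j(x)$ does not depend on $x$ and is invariant under conjugation by signed permutation matrices. A matrix commuting with all of these is scalar. Since $kk^T/\abs k^2$ is a projection of rank one, taking traces gives
\[
\E\Pi_j^2=\frac{s_j^2}dI,\qquad\E(u_jI-\Pi_j)^2=\Big(1-\frac1d\Big)s_j^2I .
\]
By the same symmetry, $\E e^{-\Pi_j}=\alpha_jI$ and $\E e^{u_jI-\Pi_j}=\alpha_j'I$. Odd moments vanish, so $\alpha_j,\alpha_j'\ge1$ and
\[
\alpha_j=1+\frac{s_j^2}{2d}+\Ord(s_j^4),\qquad\alpha_j'=1+\Big(1-\frac1d\Big)\frac{s_j^2}2+\Ord(s_j^4).
\]
We set $\kappa'=\sum_j\log(\alpha_j'/\alpha_j)$. By \eqref{eq:sj}, $\abs{\kappa'-\kappa}\lesssim\epsilon^2$. Define
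\[
A_j=\frac{e^{-\Pi_j}}{\alpha_j}=I-\Pi_j+\rho_j,\qquad
A_j'=\frac{e^{u_jI-\Pi_j}}{\alpha_j'}=I+(u_jI-\Pi_j)+\rho_j' .
\]
The remainders $\rho_j,\rho_j'$ are smooth functions of $\Pi_j(x)$ with mean zero. By Taylor's formula they are $\Ord(s_j^2)$, and their derivatives with respect to $\Pi_j$ are $\Ord(s_j)$. Moreover, each of them equals an even polynomial in $\Pi_j$ up to $\Ord(s_j^3)$. Using again that odd moments vanish, we obtain
\begin{equation}\label{eq:parity}
\abs{\E[(A_j'-I)\rho_j]}+\abs{\E[(A_j-I)\rho_j']}\lesssim s_j^4 .
\end{equation}

\emph{Step 3: the proxies.} Define vector fields by
\[
P_0=Q_0=\nabla w,\qquad P_j=A_jP_{j-1},\qquad Q_j=A_j'Q_{j-1}.
\]
Since $A_j'=e^{u_j}(\alpha_j/\alpha_j')A_j$, we have exactly $Q_n=bP_n$. For fixed $x$, the sequences $P_j$, $Q_j$, $\nabla P_j$ and $\nabla Q_j$ are martingales. Burkholder's inequality \cite{burk}, combined with Minkowski's inequality, states that
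\begin{equation}\label{eq:burk}
\Big\lVert\sum_jd_j\Big\rVert_p^2\lesssim\sum_j\norm{d_j}_p^2
\end{equation}
for martingale differences $d_j$ and $p\ge2$. By the independence of the blocks, it gives
\begin{align*}
\norm{P_j-P_0}_p^2&\lesssim\sum_{i\le j}s_i^2\norm{P_{i-1}}_p^2,\\
\norm{\nabla P_j}_p^2&\lesssim1+\sum_{i\le j}s_i^2\big(\norm{\nabla P_{i-1}}_p^2+4^i\norm{P_{i-1}}_p^2\big).
\end{align*}
The same holds for $Q_j$. The discrete Gronwall lemma and \eqref{eq:sj} yield, uniformly in $x$,
\begin{equation}\label{eq:PQ}
\begin{gathered}
P_j,\,Q_j=\Ord(1),\qquad P_j-P_0,\ Q_j-P_0=\Ord(\epsilon\sqrt j),\\
\nabla P_j,\,\nabla Q_j=\Ord(1+\epsilon2^j).
\end{gathered}
\end{equation}

\emph{Step 4: an admissible pair.} Let $\chi_j(x)=\min\{1,2^j\operatorname{dist}(x,\partial\Omega)\}$ and let $\mathbf 1_j$ be the indicator of $\{\chi_j<1\}$. Then $\int\mathbf 1_j\lesssim2^{-j}$ and $\abs{\nabla\chi_j}\le2^j\mathbf 1_j$ almost everywhere. With the divergence of a matrix taken by rows, set
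\[
v=w-\sum_j\chi_j\,\phi_j\cdot P_{j-1},\qquad
\mathbf q=\nabla w+\sum_j\dv\big(Q_{j-1}\phi_j^T-\phi_jQ_{j-1}^T\big).
\]
Then $v\in H^1_0(\Omega)$, and $-\dv\mathbf q=g$ because the matrices in brackets are skew-symmetric. The product rule gives $P_n-\nabla v=\sum_jr_j$ and $Q_n-\mathbf q=\sum_jr_j'$, where
\begin{align*}
r_j&=\rho_jP_{j-1}+(\chi_j-1)\Pi_jP_{j-1}+\big(\nabla(\chi_jP_{j-1})\big)^T\phi_j,\\
r_j'&=\rho_j'Q_{j-1}+\big((\dv Q_{j-1})I-\nabla Q_{j-1}\big)\phi_j .
\end{align*}
For fixed $x$ these are martingale differences, and by \eqref{eq:PQ} they are $\Ord(s_j(\epsilon+2^{-j}+\mathbf 1_j))$. Let $R_j=\sum_{i\le j}r_i$ and $R_j'=\sum_{i\le j}r_i'$. From \eqref{eq:burk} and \eqref{eq:sj} we get
\begin{equation}\label{eq:R}
R_j,\,R_j'=\Ord\big(\epsilon\sqrt{\ell(x)}\big),\qquad\ell=1+\sum_{i\ge1}\mathbf 1_i,\qquad\int\ell\lesssim1 .
\end{equation}

\emph{Step 5: the energy.} We have $b^{\pm1}=\Ord(1)$ at each point, so \eqref{eq:R} implies
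\[
\int b\abs{R_n}^2+\int b^{-1}\abs{R_n'}^2=\Ord(\epsilon^2).
\]
Since $\mathbf q-b\nabla v=bR_n-R_n'$, the gap in \eqref{eq:energy} is $\Ord(\epsilon^2)$. Using $Q_n=bP_n$, we see that the lower and upper bounds there equal, up to $\Ord(\epsilon^2)$,
\[
2\int gv-\int P_n\cdot Q_n+2\int Q_n\cdot R_n\qquad\text{and}\qquad\int P_n\cdot Q_n-2\int P_n\cdot R_n' .
\]
We take their average and use $\int gv=\int P_0\cdot\nabla v$ and $\int P_0\cdot\mathbf q=\int\abs{P_0}^2$. The result is
\[
X(b)=\int(1-u)\abs{\nabla w}^2+I_1+I_2-I_3+\Ord(\epsilon^2),
\]
where
\[
I_1=\int P_0\cdot(P_n-Q_n+uP_0),\quad I_2=\int(Q_n-P_0)\cdot R_n,\quad I_3=\int(P_n-P_0)\cdot R_n' .
\]
It remains to show that these three integrals are $\Ord(\epsilon^2)$.

\emph{Step 6: spatial averaging.} Let $\E_j$ denote integration over the $j$-th block only. Suppose that $H(x)$ is a smooth function of $G_j(x)$ with derivatives of at most exponential growth, whose coefficients depend on $x$ and on the earlier blocks. Write $\partial H(x)$ for its gradient with respect to $G_j(x)$. We claim that
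\begin{equation}\label{eq:avg}
\Big\lVert\int(H-\E_jH)\Big\rVert_p\lesssim\epsilon\,2^{-jd/2}\Big(\int\norm{\partial H(x)}_p^2\,dx\Big)^{1/2}.
\end{equation}
By \eqref{eq:entries} and Bessel's inequality, the gradient of $\int H$ with respect to the variables $Z_k$ of the $j$-th block has norm $\lesssim\epsilon2^{-jd/2}\norm{\partial H}_{L^2(\Omega)}$. The Gaussian Poincar\'e inequality states that $\norm{h(Z)-\E h(Z)}_p\lesssim\norm{\nabla h(Z)}_p$, with a constant depending only on $p$ \cite{pisier}. We apply it conditionally on the earlier blocks and then use Minkowski's inequality. This proves \eqref{eq:avg}.

By telescoping, $I_1=\sum_j\int H_j$ with
\[
H_j=P_0\cdot\big[(A_j-I)(P_{j-1}-P_0)-(A_j'-I)(Q_{j-1}-P_0)+(\rho_j-\rho_j')P_0\big].
\]
Here $\E_jH_j=0$, and $\partial H_j=\Ord(\epsilon\sqrt j)$ by Step 2 and \eqref{eq:PQ}. Thus \eqref{eq:avg} gives
\[
\norm{I_1}_p\lesssim\epsilon^2\sum_j\sqrt j\,2^{-jd/2}\lesssim\epsilon^2 .
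\]
Similarly, $I_2=\sum_j\int H_j$, now with
\[
H_j=(Q_{j-1}-P_0)\cdot r_j+R_{j-1}\cdot(A_j'-I)Q_{j-1}+r_j\cdot(A_j'-I)Q_{j-1}.
\]
Since $\partial r_j$ and $\partial A_j'$ are $\Ord(1)$, the bounds \eqref{eq:PQ} and \eqref{eq:R} give $\partial H_j=\Ord(\epsilon\sqrt{j+\ell})$. Hence $\sum_j\int(H_j-\E_jH_j)=\Ord(\epsilon^2)$, again by \eqref{eq:avg}.

The first two terms of $H_j$ vanish under $\E_j$. In the third term, we consider the three parts of $r_j$ in turn. The part containing $\rho_j$ contributes $\Ord(s_j^4)$ by \eqref{eq:parity}. The part containing $\chi_j-1$ contributes $\Ord(s_j^2\mathbf 1_j)$. The part containing $\phi_j$ contributes zero, because $\phi_j(x)$ is centered and independent of $\Pi_j(x)$. Therefore
\[
\Big\lVert\sum_j\int\E_jH_j\Big\rVert_p\lesssim\sum_j\big(s_j^4+2^{-j}s_j^2\big)\lesssim\epsilon^2,
\]
and $I_2=\Ord(\epsilon^2)$. The proof for $I_3$ is the same with $(P,A,r',R')$ in place of $(Q,A',r,R)$, and without the term containing $\chi_j-1$. This establishes \eqref{eq:goal}.
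\end{proof}

We can now identify the posterior. For $t\in\{0,\kappa\}$, the affine model $\bz\mapsto e^{-t}(\mathbf f+\epsilon B\bz)$ has a Gaussian posterior with normalized moments
\[
\bar\Sigma_t=(I+e^{-2t}B^TB)^{-1},\qquad\bar\bm_t=e^{-t}\bar\Sigma_tB^T\mathbf z_t,\qquad\text{where }\ \mathbf z_t=\frac{Y-e^{-t}\mathbf f}\epsilon .
\]
Define $\mathcal R(\bz)=\epsilon^{-1}\big[\F(\epsilon T\bz)-e^{-\kappa}(\mathbf f+\epsilon B\bz)\big]$. Theorem~\ref{thm:affine} says that $\mathcal R(Z)=\Ord(\epsilon)$, and
\begin{equation}\label{eq:z}
\mathbf z_\kappa=e^{-\kappa}BZ+\frac E\epsilon+\mathcal R(Z)=\Ord(1),\qquad
\mathbf z_0=\mathbf z_\kappa+\mathbf a,\qquad\mathbf a=\frac{e^{-\kappa}-1}\epsilon\,\mathbf f .
\end{equation}
Note that $\abs{\mathbf a}\asymp\beta$. Since $cI\preceq\bar\Sigma_\kappa\preceq I$, Pinsker's inequality gives
\begin{equation}\label{eq:tvlip}
\dTV\big(\Nor(\mathbf x,S),\Nor(\mathbf x',\bar\Sigma_\kappa)\big)\lesssim\abs{\mathbf x-\mathbf x'}+\norm{S-\bar\Sigma_\kappa}_\mathrm{F}
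\end{equation}
when the right-hand side is small. Otherwise \eqref{eq:tvlip} is trivial.

\begin{cor}\label{cor:post}
We have $\E\,\Emom(\bm_\kappa,\Sigma_\kappa)+\E\,\ETV(\bm_\kappa,\Sigma_\kappa)\lesssim\epsilon$ and $\E\abs{\bar\bm}^2\lesssim1$. In particular, $\E\norm\bm_{L^2}\lesssim\epsilon$.
\end{cor}
\begin{proof}
The Kullback--Leibler divergence of the law of $(Z,Y)$ from its counterpart in the affine model with $t=\kappa$ is $\frac12\E\abs{\mathcal R(Z)}^2\lesssim\epsilon^2$. By the chain rule, the divergence $\mathcal D$ of $\pi_Y$ from $\Nor(\bm_\kappa,\Sigma_\kappa)$ satisfies $\E\mathcal D\lesssim\epsilon^2$. Pinsker's inequality then bounds $\ETV$.

A Gaussian maximizes the entropy among distributions with given first two moments, so
\[
2\mathcal D\ge\abs{\bar\bm-\bar\bm_\kappa}^2+\sum_ih(t_i),\qquad h(t)=t-1-\log t,
\]
where $t_i$ are the eigenvalues of $\bar\Sigma_\kappa^{-1/2}\bar\Sigma\bar\Sigma_\kappa^{-1/2}$. As $(t-1)^2\lesssim h(t)+h(t)^2$, we get $\norm{\bar\Sigma-\bar\Sigma_\kappa}_\mathrm{F}\lesssim\sqrt{\mathcal D}+\mathcal D$. This bounds $\Emom$. The last two claims follow from $\abs{\bar\bm_\kappa}\lesssim\abs{\mathbf z_\kappa}$ and $\norm\bm_{L^2}\le\epsilon\abs{\bar\bm}$.
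\end{proof}

\subsection{Lower bounds}\label{sec:lower}
For $d\ne2$, typical data lie about $\beta$ noise standard deviations away from $\F(0)$. The posterior attributes this offset to the small scales of $U$, which leave almost no trace in its mean. The loss $L_\theta$ compares the data with $\F(\bmu)$, and so it has to move $\bmu$.

\begin{thm}\label{thm:lower}
Assume \eqref{eq:standing} and $d\neq2$. With probability at least $1-K\beta^{-2}$, the following statements hold.
\begin{enumerate}
\item[(i)] Every $\bmu\in\R^D$ satisfies $\abs{\bar\bmu-\bar\bm}+\epsilon^{-1}\abs{Y-\F(\bmu)}\ge c\beta$.
\item[(ii)] If $0<\abs\theta\le c\beta$ and $L_\theta(\bmu,C)\le\min L_\theta+c\beta^2$, then
\[
\norm{\bmu-\bm}_{L^2}\ge c\abs\kappa,\qquad\text{and hence}\qquad\abs{\bar\bmu-\bar\bm}\ge c\beta .
\]
The same bounds hold for $\bmu=\uMAP$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\eta\in(0,1)$ be a small constant, chosen below. By \eqref{eq:z}, Corollary~\ref{cor:post} and Markov's inequality, the event $\abs{\mathbf z_\kappa}+\abs{\bar\bm}\le\eta\beta$ has probability at least $1-K(\eta\beta)^{-2}$. We work on this event.

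If $\abs{\bar\bmu-\bar\bm}\le\eta\beta$, then $\abs{\bar\bmu}\le2\eta\beta$, and Lemma~\ref{lem:det}(b) gives $\abs{\G(\bar\bmu)}\le K\eta\beta$. Therefore
\[
\epsilon^{-1}\abs{Y-\F(\bmu)}=\abs{\mathbf z_0-\G(\bar\bmu)}\ge\abs{\mathbf a}-(K+1)\eta\beta .
\]
This proves (i) when $\eta$ is small.

For (ii), we test the loss with a constant field, using $\F(u+t)=e^{-t}\F(u)$ for $t\in\R$. Given $s\in(0,1)$, define $t$ by $e^{-t}-1=s(e^{-\kappa}-1)$ and let $\bz^*=(t/\epsilon)\mathbf e_0$. Then $\G(\bz^*)=s\mathbf a$ and $\abs{\bz^*}\le Ks\abs{\mathbf a}$. Choosing first $s$ and then $\eta$ small, we obtain
\[
\Psi(\bz^*)\le K^2s^2\abs{\mathbf a}^2+\big((1-s)\abs{\mathbf a}+\eta\beta\big)^2\le(1-s)\abs{\mathbf a}^2 .
\]
At $(\bar\bmu,\bar C)=(\bz^*,I)$, the trace term in \eqref{eq:Ltheta} takes its minimum value $2D\theta^2$. The last term equals $e^{-2t}\sum_k\abs{\G(\theta\mathbf e_k)}^2$, which is $\lesssim\theta^2$ by Lemma~\ref{lem:det}(c). Thus, for small $c$, every $\bmu$ as in (ii) satisfies
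\[
\Psi(\bar\bmu)\le\Psi(\bz^*)+K\theta^2+c\beta^2\le(1-s/2)\abs{\mathbf a}^2,
\]
and so does $\uMAP$. It follows that $\epsilon\abs{\bar\bmu}\le\epsilon\abs{\mathbf a}\lesssim1$ and, for small $\eta$,
\[
\abs{\G(\bar\bmu)}\ge\abs{\mathbf z_0}-(1-s/4)\abs{\mathbf a}\ge s\abs{\mathbf a}/8 .
\]
Lemma~\ref{lem:det}(b) now gives $\norm\bmu_{L^2}\gtrsim s\abs\kappa$, with a constant independent of $\eta$. Since $\norm\bm_{L^2}\le\eta\abs\kappa$, a last reduction of $\eta$ proves (ii).
\end{proof}

\emph{Remark.} In the rough limit with $d\ne2$, $\kappa$ is fixed and $\beta\to\infty$. The estimated mean then stays at a fixed $L^2$ distance from $\bm$, whereas the prior mean is within order $\epsilon$ of it. This holds for every fixed $\theta$.\\
\emph{Remark.} Statement (i) involves no loss function. Whatever its architecture and training, an encoder whose estimated mean reconstructs the data through $\F$ to within the noise level cannot return the posterior mean when $\beta$ is large.

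The next bound holds in every dimension. It applies to every UQ-VAE, since the output of a UQ-VAE is a Gaussian distribution.

\begin{thm}\label{thm:gauss}
Under \eqref{eq:standing}, every measurable map $Y\mapsto(\bmu,\Gamma)$ satisfies $\E\,\ETV(\bmu,\Gamma)\ge c\epsilon$.
\end{thm}
\begin{proof}
We work in normalized variables. We may assume that $q=\Nor(\bar\bmu,\bar\Gamma)$ is nondegenerate, since otherwise $\ETV=1$. Write $Z=(Z_0,Z')$, and let $\pi^0$ and $q^0$ be the conditional densities of the coordinate $Z_0$ given $Z'$ under $\pi_Y$ and $q$. Replacing the $Z'$-marginal of $q$ by that of $\pi_Y$ and using the triangle inequality, we get
\begin{equation}\label{eq:cond}
\E\,\dTV(\pi^0,q^0)\le2\,\E\,\ETV(\bmu,\Gamma).
\end{equation}
The vector $\mathbf h=e^{\epsilon Z_0}\F(U)$ depends only on $Z'$, and $\pi^0\propto e^{-V}$ with
\[
V(t)=\frac{t^2}2+\frac{\abs{Y-e^{-\epsilon t}\mathbf h}^2}{2\epsilon^2},\qquad
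V'''(t)=\epsilon\big(e^{-\epsilon t}\,Y\cdot\mathbf h-4e^{-2\epsilon t}\abs{\mathbf h}^2\big).
\]
By Theorem~\ref{thm:affine}, with probability at least $1/2$ both $Y$ and $\mathbf h$ are within $K\epsilon$ of $e^{-\kappa}\mathbf f$. In that case, if $\epsilon_0$ is small, $V\lesssim1$ and $V'''\le-c\epsilon$ on $[0,4]$. Since $\int_\R e^{-V}\le\sqrt{2\pi}$, we also have $\pi^0\ge c$ on $[0,4]$.

The function $\omega=\log(q^0/\pi^0)$ satisfies $\omega'''=V'''$, because $q^0$ is Gaussian. Hence, for $t\in[0,1]$,
\[
\abs{\omega(t+3)-3\omega(t+2)+3\omega(t+1)-\omega(t)}\ge c\epsilon .
\]
So $\abs\omega\ge c\epsilon/8$ on a subset of $[0,4]$ of measure at least one. We conclude that $2\dTV(\pi^0,q^0)=\int_\R\pi^0\abs{e^\omega-1}\gtrsim\epsilon$ with probability at least $1/2$, and \eqref{eq:cond} completes the proof.
\end{proof}

\subsection{Matching upper bounds}\label{sec:upper}
By Lemma~\ref{lem:limit}, the following theorem describes the output of $L_\theta$ in the limit $\theta\to0$.

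\begin{thm}\label{thm:sharp}
Under \eqref{eq:standing},
\begin{gather}
\E\,\ETV(\uMAP,\GLap)\asymp\min\{1,\epsilon+\beta\},\qquad\beta=\frac{\abs{d-2}}{2d}\,\frac{\sigma^2}\epsilon,\label{eq:sharpTV}\\
c\beta-K\epsilon\le\E\abs{\bar{\mathbf u}_\mathrm{MAP}-\bar\bm}\le\E\,\Emom(\uMAP,\GLap)\le K(\epsilon+\beta).\label{eq:sharpMom}
\end{gather}
If \eqref{eq:map} is computed with the decoder $e^{-\kappa}\F$ instead of $\F$, while the data and the posterior are unchanged, then $\E\,\Emom+\E\,\ETV\lesssim\epsilon$ in every dimension.
\end{thm}
\begin{proof}
For $t\in\{0,\kappa\}$, let $\hat\bz_t$ and $\hat\Sigma_t$ be the normalized MAP estimate and Laplace covariance for the decoder $e^{-t}\F$. Set
\[
\delta_t=\abs{\hat\bz_t-\bar\bm_t}+\norm{\hat\Sigma_t-\bar\Sigma_t}_\mathrm{F}.
\]
The vector $\hat\bz_t$ minimizes $\abs\bz^2+\abs{\mathbf z_t-e^{-t}\G(\bz)}^2$. Therefore $\abs{\hat\bz_t}\le\abs{\mathbf z_t}$ and
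\[
\hat\bz_t=e^{-t}J_\G(\hat\bz_t)^T\big(\mathbf z_t-e^{-t}\G(\hat\bz_t)\big).
\]
Lemma~\ref{lem:det}(d) then gives
\[
\abs{\bar\Sigma_t^{-1}(\hat\bz_t-\bar\bm_t)}+\norm{\hat\Sigma_t^{-1}-\bar\Sigma_t^{-1}}_\mathrm{F}\lesssim\epsilon e^{K\abs{\mathbf z_t}} .
\]
Both covariances lie between $0$ and $I$, and they differ from $I$ by matrices of rank at most $O$. Consequently,
\begin{equation}\label{eq:delta}
\delta_t\lesssim\min\big\{\epsilon e^{K\abs{\mathbf z_t}},\ 1+\abs{\mathbf z_t}\big\}.
\end{equation}
On the event $\abs{\mathcal R(Z)}\le1$, \eqref{eq:z} shows that $\mathbf z_\kappa$ is within distance one of a centered Gaussian vector in $\R^O$ with bounded covariance. There we use the first bound in \eqref{eq:delta}. The complementary event has probability $\lesssim\epsilon^2$, and there we use the second bound and the Cauchy--Schwarz inequality. We obtain $\E\delta_\kappa\lesssim\epsilon$. Together with Corollary~\ref{cor:post} and \eqref{eq:tvlip}, this proves the last statement of the theorem.

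Let $M\ge1$ be a large constant and suppose first that $\beta>M$. The upper bound in \eqref{eq:sharpMom} follows from $\E\abs{\hat\bz_0}\le\E\abs{\mathbf z_0}\lesssim\beta$, from $\norm{\hat\Sigma_0-\bar\Sigma_\kappa}_\mathrm{F}\le2\sqrt O$ and from Corollary~\ref{cor:post}. The lower bound follows from Theorem~\ref{thm:lower}(ii). That theorem and Corollary~\ref{cor:post} also show that $\abs{\hat\bz_0-\bar\bm_\kappa}\ge4$ with probability at least $1/2$. Two Gaussians with covariances at most $I$ and means at distance at least $4$ have total variation distance at least $1/2$, by Chebyshev's inequality along the line through the means. Hence $\E\,\ETV\ge1/4-K\epsilon$, which proves \eqref{eq:sharpTV} in this case.

Suppose now that $\beta\le M$. Then $\abs{\mathbf z_0-\mathbf z_\kappa}\lesssim1$, so the argument used for $\delta_\kappa$ gives $\E\delta_0\lesssim\epsilon$. Since $\abs\kappa=\epsilon\beta\lesssim\epsilon$, we also have
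\[
\norm{\bar\Sigma_0-\bar\Sigma_\kappa}_\mathrm{F}\lesssim\epsilon,\qquad
\abs{\bar\bm_0-\bar\bm_\kappa-\mathbf s}\lesssim\epsilon\abs{\mathbf z_\kappa},\qquad\text{where }\ \mathbf s=\bar\Sigma_0B^T\mathbf a .
\]
By Lemma~\ref{lem:det}(a), $\mathbf e_0\cdot B^T\mathbf f=-\abs{\mathbf f}^2$, and thus $\abs{\mathbf s}\asymp\beta$. Altogether,
\[
\E\big[\abs{\hat\bz_0-\bar\bm_\kappa-\mathbf s}+\norm{\hat\Sigma_0-\bar\Sigma_\kappa}_\mathrm{F}\big]\lesssim\epsilon .
\]
With Corollary~\ref{cor:post}, this proves \eqref{eq:sharpMom}. The total variation distance between $\Nor(\bar\bm_\kappa+\mathbf s,\bar\Sigma_\kappa)$ and $\Nor(\bar\bm_\kappa,\bar\Sigma_\kappa)$ is of order $\min\{1,\abs{\mathbf s}\}\asymp\beta$. By \eqref{eq:tvlip} and Corollary~\ref{cor:post},
\[
c\beta-K\epsilon\le\E\,\ETV(\uMAP,\GLap)\le K(\beta+\epsilon).
\]
Theorem~\ref{thm:gauss} bounds the same expectation from below by $c\epsilon$. A convex combination of the two lower bounds gives \eqref{eq:sharpTV}.
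\end{proof}

\emph{Remark.} For $d=2$ we have $\beta=0$, so the loss of Ref.~\cite{source} has the best possible order in total variation, for any fixed $\sigma$. For $d\ne2$, its error tends to zero with $\epsilon$ exactly when $\sigma^2=o(\epsilon)$. Thus a vanishing prior variance does not by itself guarantee accuracy.\\
\emph{Remark.} The rescaling by $e^{-\kappa}$ requires no additional evaluation of the decoder.

Finally, the loss that contains the expected value detects the factor $e^{-\kappa}$ by itself.

\begin{thm}\label{thm:old}
Assume \eqref{eq:standing} and let $\tau\in(0,1)$. There is a constant $K_\tau$, independent of $\epsilon$, $\xi$ and $N$, such that with probability at least $1-\tau$ the output \eqref{eq:readout} of every global minimizer of \eqref{eq:Lalpha} satisfies $\Emom+\ETV\le K_\tau\epsilon$.
\end{thm}
\begin{proof}
In this proof the constants may depend on $\tau$. By \eqref{eq:z}, Corollary~\ref{cor:post} and Markov's inequality, with probability at least $1-\tau$ we have $\abs{\mathbf z_\kappa}\lesssim1$, and both errors of $(\bm_\kappa,\Sigma_\kappa)$ are $\lesssim\epsilon$. We fix such data. Since $\mathbf z_0-\G(\bz)=\mathbf z_\kappa-e^{-\kappa}B\bz-\mathcal R(\bz)$, we can write
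\[
2L_{1/2}=\Lambda(\bar\bmu,\bar\Gamma)+\E_{\Nor(\bar\bmu,\bar\Gamma)}W,
\]
where $\Lambda$ is the expression \eqref{eq:Lalpha} for the affine model with $t=\kappa$ and
\[
W(\bz)=\abs{\mathcal R(\bz)}^2-2\mathcal R(\bz)\cdot(\mathbf z_\kappa-e^{-\kappa}B\bz).
\]
By Theorem~\ref{thm:affine}, $W=\Ord(\epsilon)$ under $\Nor(\mathbf 0,I)$. Both $L_{1/2}$ and $\Lambda$ are continuous and coercive. Comparison with $(\mathbf 0,I)$ shows that their minimizers lie, for some $M\lesssim1$, in the convex set
\[
\mathcal S=\big\{(\bar\bmu,\bar\Gamma):\abs{\bar\bmu}^2+\tr(\bar\Gamma+\bar\Gamma^{-1}-2I)\le M\big\}.
\]
We equip $\mathcal S$ with the distance induced by $\abs\cdot+\norm\cdot_\mathrm{F}$. On $\mathcal S$, the eigenvalues $t_i$ of $\bar\Gamma$ satisfy $t_i^{\pm1}\le M+2$ and $\sum_i(t_i-1)^2\le M(M+2)$.

Let $r=1+1/(2M+4)$, so that $\nu_i:=r-(r-1)t_i\ge1/2$. Let $x_i$ be the coordinates of $\bar\bmu$ in an eigenbasis of $\bar\Gamma$. The density of $\Nor(\bar\bmu,\bar\Gamma)$ with respect to $\Nor(\mathbf 0,I)$ has $r$-th moment
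\[
\prod_it_i^{(1-r)/2}\nu_i^{-1/2}\exp\Big(\frac{r(r-1)x_i^2}{2\nu_i}\Big).
\]
The logarithm of the $i$-th factor is $\lesssim(t_i-1)^2+x_i^2$, because the terms linear in $t_i-1$ cancel. The product is therefore bounded on $\mathcal S$, and H\"older's inequality gives $\E_{\Nor(\bar\bmu,\bar\Gamma)}W^2\lesssim\epsilon^2$ there.

Consider a segment in $\mathcal S$ with velocity $(\mathbf x,S)$. The derivative of $\E_{\Nor(\bar\bmu,\bar\Gamma)}W$ along it is the expectation of $W$ times the Gaussian score. Differentiation under the integral is allowed since $W$ grows at most exponentially. The score has second moment $\mathbf x^T\bar\Gamma^{-1}\mathbf x+\frac12\tr((\bar\Gamma^{-1}S)^2)$. By the Cauchy--Schwarz inequality, $2L_{1/2}-\Lambda$ is $K\epsilon$-Lipschitz on $\mathcal S$.

All terms of $\Lambda$ are jointly convex in $(\bar\bmu,\bar\Gamma)$. The terms $\abs{\bar\bmu}^2+\tr\bar\Gamma^{-1}$ have second derivative at least $2\abs{\mathbf x}^2+2(M+2)^{-3}\norm S_\mathrm{F}^2$ along the segment. If $\delta$ is the distance between a minimizer of $L_{1/2}$ and the minimizer of $\Lambda$, we deduce that $c\delta^2\le K\epsilon\delta$, so $\delta\lesssim\epsilon$.

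The map \eqref{eq:readout} is Lipschitz on $\mathcal S$ uniformly in $D$, as it is built from products and inverses of matrices that are bounded, together with their inverses, in operator norm. It sends the minimizer of $\Lambda$ to $(\bar\bm_\kappa,\bar\Sigma_\kappa)$, by the result for affine models recalled after \eqref{eq:readout}. The theorem follows from \eqref{eq:tvlip} and the triangle inequality.
\end{proof}

\section{Conclusions}\label{sec:concl}
We determined the exact order of the error of the sample-free UQ-VAE on a Poisson problem with a rough prior of bounded pointwise variance. In two dimensions, the theorem of Ref.~\cite{source} extends to the true posterior, and no Gaussian output has a better order in total variation (Theorems~\ref{thm:gauss} and~\ref{thm:sharp}). In every other dimension, the extension fails in the rough limit (Theorem~\ref{thm:lower}).

The failure is not caused by the Gaussian form of the output, since the posterior is asymptotically Gaussian (Corollary~\ref{cor:post}). It comes from comparing the data with the decoder evaluated at the mean. Keeping the expected value in the loss avoids it (Theorem~\ref{thm:old}), and so does rescaling the decoder by $e^{-\kappa}$.

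Our setting differs from the experiments of Ref.~\cite{source}, which use point observations, Robin conditions for the prior, finite elements and a learned decoder. We use averaged observations, a periodic prior and the exact solution operator, and we minimize the loss for each datum. Our constants are not explicit, and at fixed $\sigma$ the bias $\beta$ grows no faster than $\sqrt{\log D}$. Theorem~\ref{thm:old} concerns the exact expected value and does not address the number of samples needed to approximate it. Point observations and unbounded pointwise variance are not covered; the methods of Ref.~\cite{ABK} may be useful for the latter.

\end{document}
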